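# Worst-case analysis of the proximal Hadamard product parametrization algorithm and the exponential cost of large proximal steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of iterations needed by the proximal Hadamard product parametrization (PHPP) algorithm for the tail-lasso is studied. PHPP was chosen over gradient descent partly because the latter can be exponentially slow near saddle points. We show that, in the worst case, the comparison goes the other way. On an explicit problem in $n$ variables with integer data of polynomial size, PHPP with any fixed step needs $\exp(\Omega(n/\log n))$ iterations to come within a factor 4 of the optimal value. This holds for every initial point in a ball whose radius is within a polylogarithmic factor of the distance to the solution. For positive initial points we determine the exponent, including its leading constant, as a function of the step. The thresholded version of PHPP with a growing support never solves this problem. In contrast, gradient descent, and PHPP with polynomially small steps, reach any fixed accuracy in polynomial time on every problem of polynomial size.

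## 1. Introduction

Given $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$ and an estimated support $T\subset[n]$, the tail-lasso minimizes
$$f(z)=\tfrac12\|Az-y\|^2+\lambda\|z_{T^c}\|_1 .$$
The Hadamard product parametrization $z=u\circ v$ [5, 7] replaces $f$ by the smooth function
$$g(u,v)=\tfrac12\|A(u\circ v)-y\|^2+\tfrac\lambda2\big(\|u_{T^c}\|^2+\|v_{T^c}\|^2\big),$$
which satisfies $g(u,v)\ge f(u\circ v)$ and has the same minimum value. Huang and Li [6] proposed the PHPP iteration
$$u_{k+1}=\arg\min_u\ g(u,v_k)+\tfrac1{2\alpha}\|u-u_k\|^2,\qquad v_{k+1}=\arg\min_v\ g(u_{k+1},v)+\tfrac1{2\alpha}\|v-v_k\|^2,$$
with output $z_k=u_k\circ v_k$. Their improved version [6, Algorithm 2] uses a set $T_k$ in iteration $k$. In each subproblem it also treats entries of the frozen factor smaller than a threshold $\tau$ in magnitude as zero. The basic version is the case $T_k=T$, $\tau=0$.

All saddle points of $g$ are strict [6, Theorem 3.2], and alternating methods with suitable parameters avoid strict saddles almost surely [8]. Local rates for such parametrizations are studied in [6, 12]. In [6, Section 3.2], the choice of PHPP is motivated in part by the result of Du et al. [4] that gradient descent can need exponential time to pass a chain of saddles. That result concerns a specially built function, so two questions remain.

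1. How long can PHPP itself take to pass the saddles of $g$, and how does this depend on $\alpha$?
2. Is gradient descent really slow on $g$?

Dividing $u,v,\tau$ by $\sqrt\lambda$ and $y$ by $\lambda$, and replacing $\alpha$ by $\alpha\lambda$, reduces everything to $\lambda=1$. **We use this normalization throughout**, and put
$$\theta=\frac{\alpha}{1+\alpha}.$$
The experiments in [6] then correspond to $\alpha=10$. Our results are the following.

- On one explicit problem, PHPP needs $\exp(\Omega(\theta n/\log n))$ iterations to reach a constant factor of the optimum whenever $\theta\ge Cn^{-1}\log^2n$ (Theorem 2.4). The bound allows noise, partial support information and small perturbations of $A$.
- With the default growth rule $|T_k|=k+1$ and any threshold that is not extremely small, the improved version never solves this problem (Theorem 2.9).
- From positive initial points, and for $n^{-1}\log^3n\le\alpha\le n$, the number $K$ of iterations satisfies
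$$\log K=(1+o(1))\,n\log\Big(1+\frac{\log(1+\alpha)}{2\log(\theta n)}\Big).$$
For $\alpha=1/n$ it is polynomial (Theorem 3.1).
- On every problem of polynomial size, polynomially small steps give any fixed accuracy in polynomial time, for both gradient descent and PHPP (Theorem 4.1).

We know of no earlier superpolynomial lower bound for PHPP. For the related method of iteratively reweighted least squares, failures from special initial points are given in [1, 15], and [15] bounds the complexity of a damped version with small steps. The exponential bound in [9] concerns the lasso homotopy.

Several ideas are borrowed. Geometrically growing escape times come from [4], and the test matrix is essentially Nesterov's tridiagonal example [11]. Following the logarithms of small coordinates is standard for gradient flow from a vanishing initialization [2, 13]. The entropy argument in Section 4 is adapted from [3, 10, 15]; see also [14]. We do not claim its gradient descent part as new.

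Section 2 proves the lower bounds, and Section 3 finds the exact exponent. Section 4 treats small steps. Section 5 lists what remains open.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_j$ for the coordinate vectors, and $\mathbf 1$ for the all-ones vector. In Sections 2 and 3, $n$ exceeds a large absolute constant.

## 2. Lower Bounds on the Number of Iterations

### 2.1. The test problem

Merge the factors into one sequence by setting $w^{2k}=u_k$ and $w^{2k+1}=v_k$. For $t\ge1$, let $a^t$ be $w^t$ with its entries of magnitude below $\tau$ set to zero. Put
$$\zeta^t=a^t\circ w^{t+1},\qquad \gamma^t=A^\top(y-A\zeta^t).$$
For $t\in\{2k+1,2k+2\}$, the optimality conditions of the subproblems read
$$w_j^{t+1}=\begin{cases}(1-\theta)w_j^{t-1}+\theta a_j^t\gamma_j^t,& j\notin T_k,\\ w_j^{t-1}+\alpha a_j^t\gamma_j^t,& j\in T_k.\end{cases}\tag{1}$$

Let $D\in\mathbb R^{n\times n}$ be the difference matrix, given by $(Dz)_1=z_1$ and $(Dz)_j=z_j-z_{j-1}$. The test problem is
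$$A=D,\qquad x=Y\mathbf 1,\qquad Y=10n^2,\qquad y=Dx+\eta,\qquad \|D^\top\eta\|_\infty\le\tfrac12 .\tag{2}$$
It includes the noiseless case $y=Ye_1$, as well as all noise allowed in [6, Theorem 2.11].

Write $G=D^\top D$ and $(\Delta\zeta)_j=\zeta_{j-1}-2\zeta_j+\zeta_{j+1}$. With the conventions $\zeta^t_0=Y$ and $\zeta^t_{n+1}=\zeta^t_n$, we have $\gamma^t=\Delta\zeta^t+D^\top\eta$.

**Lemma 2.1.** *In problem (2), for every $T$, the function $f$ has a unique minimizer $z^*$, and its entries are at least $8n^2$. If $|z_j|\le n^2/2$ for some $j$, then $f(z)\ge4\min f$.*

*Proof.* Since $(G^{-1})_{ij}=\min(i,j)$, the vector $x+G^{-1}(D^\top\eta-\mathbf 1_{T^c})$ differs from $x$ by at most $1.5n^2$ in each entry. It is therefore positive and satisfies the optimality conditions. Uniqueness follows from strict convexity.

Next, $|\eta_j|\le n/2$ for all $j$, so $\|\eta\|\le n^{3/2}/2$ and $\min f\le f(x)\le10.125\,n^3$. The number $z_j-x_j$ is a partial sum of the entries of $D(z-x)$. Hence $|z_j|\le n^2/2$ gives $\|D(z-x)\|\ge9.5\,n^{3/2}$, and so $f(z)\ge40.5\,n^3$. ∎

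**Lemma 2.2.** *In problem (2), suppose $\|u_0\circ v_0\|_\infty\le n^3$. Then, for any sets $T_k$, any $\tau\ge0$ and all $t\geq 1$,*
$$\|\zeta^t\|_\infty\le n^4,\qquad \gamma^t=\Delta\zeta^t+\nu^t\quad\text{with}\quad\|\nu^t\|_\infty\le\tfrac12 .\tag{3}$$

*Proof.* Only the first bound needs proof. Let $h_j=n^3+j(2n+1-j)/4$. Then $h_0\ge Y$, $h_{n+1}=h_n$, $\Delta h=-\frac12$ and $h_j\le n^4$. Assume inductively that $|w_j^{t-1}w_j^t|\le h_j$ for all $j$.

Suppose that, for a sign $s$, the sequence $s\zeta^t-h$ has a positive maximum over $[n]$ at $j$. Then $s(\Delta\zeta^t)_j\le-\frac12$, so $s\gamma_j^t\le0$. Multiplying (1) by $sa_j^t$ gives $s\zeta_j^t\le|w_j^{t-1}w_j^t|\le h_j$, a contradiction.

Thus $|\zeta_j^t|\le h_j$ for all $j$. If $a_j^t=w_j^t$, this is the next induction hypothesis. Otherwise $a_j^t=0$, and (1) gives $|w_j^{t+1}|\le|w_j^{t-1}|$. ∎

The next lemma isolates the source of the delay. A coordinate shrinks for as long as it waits, and it must then undo all of that shrinkage at a bounded rate.

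**Lemma 2.3.** *Let $U_0\supset U_1\supset\cdots$ be finite index sets, and let $\epsilon,\kappa,\Lambda>0$ and $B\ge0$. Suppose that numbers $M_j(t)\ge0$, defined on an interval of times starting at $t_0$, satisfy:*

- *(a) $M_j(t_0)\le\epsilon e^{-B-\kappa}$ for $j\in U_0$;*
- *(b) if $M_l(t)\le\epsilon$ for all $l\in U_i$, then $M_j(t+1)\le e^{-\kappa}M_j(t)$ for $j\in U_{i+1}$;*
- *(c) $M_j(t')\le e^{B+\Lambda(t'-t)}M_j(t)$ for $j\in U_0$ and $t\le t'$.*

*Then $M_j(t)\le\epsilon$ whenever $j\in U_i$ and $t-t_0+1\le(1+\kappa/\Lambda)^i$.*

*Proof.* Let $t_0-1+L_i$ be the first time at which $M_j>\epsilon$ for some $j\in U_i$, with $L_i=\infty$ if there is none. Then $1<L_0\le L_1\le\cdots$.

Suppose $L_{i+1}<\infty$. At time $t_0-1+L_i$, conditions (a) and (b) give $M_j\le\epsilon e^{-B-\kappa L_i}$ on $U_{i+1}$. Condition (c) then forces $\Lambda(L_{i+1}-L_i)>\kappa L_i$. Hence $L_i>(1+\kappa/\Lambda)^i$ for all $i$. ∎

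### 2.2. An exponential lower bound for PHPP

**Theorem 2.4.** *There is an absolute constant $C$ with the following property. Apply PHPP to problem (2), with any $\alpha>0$ and $\tau\ge0$. Suppose that all $T_k$ avoid one interval of $s$ consecutive indices, and that*
$$\theta s\ge C\log^2n,\qquad \|u_0\|^2+\|v_0\|^2\le\frac{\theta^2s^3}{(C\log n)^3}.$$
*Then, with $f$ formed from any set $T$,*
$$f(z_k)\ge4\min f\qquad\text{for all }k\le E:=\exp\Big(\frac{\theta s}{C\log n}\Big).$$
*If $\tau\ge e^{-E}$, the inequality holds for all $k$.*

**Remark 2.5.** Take $\alpha=10$ and $T\subset\{1,\dots,\lfloor n/2\rfloor\}$. The theorem gives $\exp(\Omega(n/\log n))$ iterations from every point of a ball of squared radius of order $n^3/\log^3n$. Every minimizer of $g$ has squared norm at least $2\|z^*\|_1\asymp n^3$, so the delay is not caused by a tiny initialization. A standard Gaussian initial point lies in this ball with overwhelming probability.

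**Remark 2.6.** The problem is not degenerate. The matrix $D$ has condition number $O(n)$, and strict complementarity holds because $z^*$ has no zero entry. To obtain an underdetermined problem with a sparse solution, replace $D$ by $\operatorname{diag}(D,A')$ for any wide matrix $A'$, and pad $x$ and $y$ with zeros. For fixed $T$ the iteration decouples over the two blocks.

Theorem 2.4 follows from a bound on how fast PHPP can spread into an interval $I\subset[n]$. Let $I_r$ consist of the indices in $I$ at distance more than $r$ from $\{0,\dots,n\}\setminus I$. Put $\sigma=1-\theta/8$.

**Proposition 2.7.** *There is an absolute constant $C_0$ with the following property. Assume (3). Let $r\le n$ be an integer with $\theta r\ge C_0\log^2n$, and suppose*
$$\|u_0\|,\|v_0\|\le R,\qquad R^2:=\frac{\theta^2r^3}{(C_0\log n)^3}.$$
*Let $K\le\exp(\theta r/(C_0\log n))$ be an integer such that $T_k\cap I=\emptyset$ for $k<K$. Then*
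$$\sum_{j\in I_r}\max(u_{k,j}^2,v_{k,j}^2)\le3R^2\sigma^{4k}\qquad(k\le K).\tag{4}$$

*Proof of Theorem 2.4.* Take $C=20C_0$, $r=\lfloor s/4\rfloor$ and $K=\lfloor E^4\rfloor$. Lemma 2.2 and Proposition 2.7 apply. Since $|I_r|\ge s/2$, for each $k\le K$ some entry satisfies $|z_{k,j}|\le6R^2/s\le n^2/2$. Lemma 2.1 gives the first assertion.

We have $E\ge n$ and $\theta\ge1/n$. So (4) bounds $|u_{K,j}|$ and $|v_{K,j}|$ on $I_r$ by $2n^{3/2}e^{-\theta K/4}<e^{-E}$. If $\tau\ge e^{-E}$, then (1) shows inductively that $a_j^t=0$ and $|w_j^{t+1}|\le|w_j^{t-1}|$ for all $t>2K$ and $j\in I_r$. Lemma 2.1 then applies at every later iteration. ∎

*Proof of Proposition 2.7.* Put
$$M_j(t)=\max(|w_j^t|,\sigma|w_j^{t-1}|),\qquad R_t=\sigma^{t-1}R,\qquad r_0=\lfloor r/2\rfloor .$$
Let $t_0$ be the first $t$ with $R_t<n^{-6}$. Since $R\le n^{3/2}$, we have $t_0\le62\,\theta^{-1}\log n$. We claim that
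$$\max\big(\|w^t_{I_{r_0}}\|,\ \sigma\|w^{t-1}_{I_{r_0}}\|\big)\le R_t\qquad(1\le t\le\min(t_0,2K+1))\tag{5}$$
and
$$M_j(t+1)\le\sigma M_j(t)\qquad(j\in I_r,\ t_0\le t\le2K).\tag{6}$$
Together these give $\sum_{j\in I_r}M_j(t)^2\le2R_t^2$ for $t\le2K+1$. Taking $t=2k+1$ and using $\sigma\ge7/8$ yields (4).

Both claims use the inequality
$$(1-\theta)/\sigma+3\theta/4\le\sigma,\tag{7}$$
which follows from $\sigma^2\ge1-\theta/4$.

*Claim (5).* We show that one half-step contracts the norm on an interval, at the cost of removing a short piece from its ends. Suppose $t<t_0$, and suppose the bound in (5) holds at time $t$ on $J=I_i=\{p+1,\dots,p'\}$. Write $a=a_J^t$, let $G_J$ be the principal submatrix of $G$ on $J$, and set
$$H=\mathrm{Id}+\theta\operatorname{diag}(a)\,G_J\operatorname{diag}(a)\succeq\mathrm{Id}.$$
By (1) and (3),
$$w_J^{t+1}=H^{-1}\big((1-\theta)w_J^{t-1}+\theta\,a\circ\nu_J^t\big)+\zeta^t_p\,\omega+\zeta^t_{p'+1}\,\omega',\tag{8}$$
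where $\omega=\theta a_{p+1}H^{-1}e_{p+1}$ and $\omega'=\theta a_{p'}H^{-1}e_{p'}$. The last term is absent if $p'=n$. The first term has norm at most $((1-\theta)/\sigma+\theta/2)R_t$.

We next show that $\omega$ decays away from the left end. By continuity, we may assume that $a$ has no zero entry. Let $\phi=a\circ\omega$. Extend it by $\phi_p=1$, and by $\phi_{p'+1}=0$ if $p'<n$ or $\phi_{n+1}=\phi_n$ if $p'=n$. For $j\in J$ we have $\omega_j=\theta a_j(\Delta\phi)_j$, and hence
$$(\Delta\phi)_j=\frac{\phi_j}{\theta a_j^2},\qquad \omega_j^2=\theta\phi_j(\Delta\phi)_j .$$
The first relation says $\big(G_J+\operatorname{diag}(\theta a_j^2)^{-1}\big)\phi_J=e_{p+1}$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, so $\phi\ge0$. Summing the first relation gives
$$\phi_j-\phi_{j+1}\ge\sum_{l=j+1}^{p'}\frac{\phi_l}{\theta a_l^2}\ge0\qquad(p\le j\le p').$$

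Let $\ell=\ell_t=\lceil(\theta R_t^2)^{1/3}\rceil$, and suppose $j+2\ell\le p'$. By the Cauchy–Schwarz inequality, each of the $\ell$ successive decrements of $\phi$ between $j$ and $j+\ell$ is at least
$$\phi_{j+2\ell}\sum_{l=j+\ell+1}^{j+2\ell}\frac1{\theta a_l^2}\ \ge\ \frac{\ell^2\phi_{j+2\ell}}{\theta R_t^2}\ \ge\ \frac{\phi_{j+2\ell}}{\ell}.$$
Thus $\phi_{j+2\ell}\le\phi_j/2$. The second relation gives
$$\sum_{l>j}\omega_l^2\le\phi_j(\phi_j-\phi_{j+1})\le\phi_j^2 .$$

Take $q=\lceil12\log_2n\rceil$. The restriction of $\omega$ to $I_{i+2q\ell}$ has norm at most $2^{-q}\le n^{-12}$. The same holds for $\omega'$ by reflection. On this smaller interval, the boundary terms in (8) therefore contribute at most $2n^{-8}\le\theta R_t/4$. By (7), the bound in (5) holds there at time $t+1$.

Start with $J=I$ and $t=1$. Since $1-\sigma^{2/3}\ge\theta/12$, the total number of indices removed from each end is at most
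$$2q\sum_{t<t_0}\ell_t\le2q\big(t_0+12(R/\theta)^{2/3}\big)\le\frac{148\,qr}{C_0\log n}\le r_0,$$
provided $C_0$ is large. This proves (5).

*Claim (6).* Assume $t_0\le2K$. We apply Lemma 2.3 on the times $t_0\le t\le2K+1$, with
$$U_i=I_{r_0+i},\qquad \epsilon=n^{-5},\qquad e^{-\kappa}=\sigma,\qquad \Lambda=5\log n,\qquad B=0 .$$
Condition (a) follows from (5). By (3) we have $\|\gamma^t\|_\infty\le n^5$, so (1) gives $M_j(t+1)\le n^5M_j(t)$ on $I$. This is (c).

If $M_l(t)\le n^{-5}$ on $U_i$, then $|\zeta_l^t|\le n^5M_l(t)^2\le n^{-5}$ there. Consequently $|\gamma_j^t|\le3/4$ on $U_{i+1}$, and (1) and (7) give (b).

Take $i=r-r_0-1\ge r/3$. Since $\kappa\ge\theta/8$,
$$(1+\kappa/\Lambda)^i\ge\exp\Big(\frac{\theta r}{240\log n}\Big)\ge2K+1$$
for large $C_0$. Thus $M_j(t)\le n^{-5}$ on $I_{r-1}$ throughout these times, and (b) gives (6). ∎

**Remark 2.8.** For the basic version of PHPP, Theorem 2.4 holds for all data with $\|A-D\|\le n^{-6}$ and $\|y-Dx\|\le1/8$. So the lower bound survives arbitrary perturbations of polynomially small size.

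To see this, note that $g$ decreases along the half-steps, which gives $\|A\zeta^t\|\le n^3/2$. Since $\|A^{-1}\|\le2n$, we get $\|\zeta^t\|\le n^4$. Then
$$\nu^t=A^\top(y-Dx)+(A-D)^\top Dx-(A^\top A-G)\zeta^t$$
has norm at most $1/2$, so (3) holds. Finally, $f(x)\le10n^3+1$, while $|z_j|\le n^2/2$ still implies $\|Az-y\|\ge9n^{3/2}$.

### 2.3. The improved version with a growing support

A growing support eventually meets every interval. However, the threshold removes coordinates long before that happens.

**Theorem 2.9.** *Apply the improved version of PHPP to problem (2), with $\alpha\ge1$, $\tau\ge\exp(-n^{1/5})$ and $\|u_0\|^2+\|v_0\|^2\le n^{3/2}$. Let the sets $T_k$ be chosen by any rule with $|T_k|\le k+1$. Then*
$$\|z_k-x\|_\infty\ge0.9\,\|x\|_\infty\qquad\text{for every }k.$$

*Proof.* Let $K=\lceil10n^{1/5}\rceil$. The sets $T_0,\dots,T_{K-1}$ together contain at most $K^2$ indices. They therefore avoid an interval $I$ of length $s\ge n^{3/5}/200$.

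Proposition 2.7 applies with $r=\lfloor s/4\rfloor$. At iteration $K$, both factors are bounded on $I_r$ by $2n^{3/2}e^{-K/8}<\tau$. By (1), they never increase in magnitude afterwards, whatever the later sets $T_k$ are. As in the proof of Theorem 2.4, every $z_k$ then has an entry of magnitude at most $n^2/2$. ∎

## 3. The Exact Exponent

In this section we take $\eta=0$, $T=\emptyset$ and $\tau=0$ in problem (2). Define:

- $K_1$, the first $k$ with $f(z_k)<4\min f$;
- $K_2$, the first $k$ from which $f(z_k)\le\min f+1$ holds permanently.

Clearly $K_1\le K_2$.

**Theorem 3.1.** *Suppose that the entries of $u_0$ and $v_0$ lie in $[1/n,1]$, and that $1/n\le\alpha\le n$. Then*
$$K_2\le n^{50}\Big(1+\frac{(1+1/n)\log(1+\alpha)}{2\log(1+\theta n)}\Big)^n.\tag{9}$$
*If also $\alpha\ge n^{-1}\log^3n$, then, uniformly as $n\to\infty$,*
$$\log K_i=(1+o(1))\,n\log\Big(1+\frac{\log(1+\alpha)}{2\log(\theta n)}\Big),\qquad i=1,2.\tag{10}$$

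**Example 3.2.** For $\alpha=10$, PHPP needs $11^{(1+o(1))n/(2\log n)}$ iterations. For $\alpha=n$, it needs $(3/2)^{(1+o(1))n}$ iterations. For $1/n\le\alpha\le n^{-1}\log n$, polynomially many suffice. Together with Theorem 2.4, this places the transition at $\alpha=1/n$, up to logarithmic factors.

**Remark 3.3.** Formula (10) has a simple explanation. PHPP visits the saddles with supports $\{1,\dots,i-1\}$ in turn. Near such a saddle, the coordinates after $i$ shrink by the factor $1+\alpha$ per iteration, while coordinate $i$ grows by about $(\theta Y/i)^2$. Each saddle therefore multiplies the elapsed time by about $1+\log(1+\alpha)/(2\log(\theta Y/i))$.

*Proof of Theorem 3.1.* Put
$$\rho=\sqrt{1-\theta},\qquad \kappa=-\log\rho=\tfrac12\log(1+\alpha)\ge\theta/2,\qquad M_j(t)=\max(w_j^t,\rho w_j^{t-1}).$$
Note that $\theta\ge1/(2n)$. All $w^t$ are positive, because
$$\big(\mathrm{Id}+\theta\operatorname{diag}(w^t)\,G\operatorname{diag}(w^t)\big)w^{t+1}=(1-\theta)w^{t-1}+\theta Yw_1^te_1,$$
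and the matrix on the left has a nonnegative inverse with positive diagonal.

**Quiet times.** The definition of PHPP gives
$$g(w^t,w^{t+1})\le g(w^{t-1},w^t)-\frac1{2\alpha}\|w^{t+1}-w^{t-1}\|^2,$$
and initially $g\le n^5/2$. Hence $\|w^t\|\le n^3$ and $\sum_t\|w^{t+1}-w^{t-1}\|^2\le n^6$.

Call $t$ *quiet* if both $\|w^{t+1}-w^{t-1}\|$ and $\|w^{t+2}-w^t\|$ are at most $n^{-20}$. At most $P=n^{47}$ times are not quiet. At a quiet time, (1) and the identity $\zeta^{t+1}-\zeta^t=w^{t+1}\circ(w^{t+2}-w^t)$ give
$$|w_j^t\gamma_j^t-w_j^{t+1}|\le3n^{-19},\qquad |w_j^{t+1}\gamma_j^{t+1}-w_j^t|\le2n^{-19},\qquad \|\gamma^{t+1}-\gamma^t\|_\infty\le4n^{-17}.\tag{11}$$
Adding the first two relations and using the third, we obtain
$$(w_j^t+w_j^{t+1})\,|\gamma_j^t-1|\le n^{-13}.$$

Call $j$ *settled* if $|\gamma_j^t-1|\le n^{-6}$. An unsettled index has $w_j^t+w_j^{t+1}\le n^{-7}$, and so $\zeta_j^t\le n^{-14}$. Call a quiet time *final* if all indices are settled. Otherwise, let $i=i(t)$ be the first unsettled index. We claim that
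$$\zeta_j^t\ge9n\quad(0\le j<i),\qquad \gamma_i^t\ge8n,\qquad |\gamma_j^t|\le Y/j+1\quad(j\in[n]).\tag{12}$$

Indeed, $0<(\Delta\zeta^t)_j\le2$ for $1\le j<i$. So $\zeta_j^t+j(i-j)$ is concave on $\{0,\dots,i\}$, and
$$\zeta_j^t\ge(i-j)(Y/i-j)\ge9n\qquad(j<i).$$
This also gives $\gamma_i^t\ge\zeta_{i-1}^t-2\zeta_i^t\ge8n$.

The maximum of $\zeta^t$ on $\{i,\dots,n\}$ cannot occur at a settled index, since $\Delta\zeta^t>0$ there. Thus $\zeta_j^t\le n^{-14}$ for all $j\ge i$. Convexity on $\{0,\dots,i\}$ gives $\zeta_{i-1}^t\le Y/i+n^{-14}$. These two facts prove the last bound in (12). That bound also holds at final times.

By (11) and (12), the index $i(t)$ is constant along any run of consecutive quiet times that are not final.

**The upper bound.** Let $d_j(t)=\max\{0,-\log(nM_j(t))\}$, so that $d_j(1)=0$. Put $\kappa_+=(1+1/n)\kappa$ and $\mu=1+\theta n$. We establish three facts.

(i) *At every time, $d_j(t+1)\le d_j(t)+\kappa_+$.*

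If $w_j^t>1/n$, then $M_j(t+1)\ge\rho/n$, so $d_j(t+1)\le\kappa$. Otherwise, $\gamma_j^t\ge-2w_j^tw_j^{t+1}$ and (1) give $w_j^{t+1}\ge\rho^2w_j^{t-1}/(1+2\theta n^{-2})$. Hence $M_j(t+1)\ge\rho M_j(t)/(1+2\theta n^{-2})\ge e^{-\kappa_+}M_j(t)$.

(ii) *At a quiet time with $i(t)>j$, we have $d_j(t+1)=0$.*

This follows from $M_j(t+1)^2\ge\rho\zeta_j^t\ge9n\rho\ge1$.

(iii) *If $t,\dots,t+L-1$ are quiet times with index $j$, then*
$$d_j(t+L)\le d_j(t)-L\log\mu+3\log n .$$

Let $\beta=\rho^2/\mu$ and $V(t)=w_j^t+\beta w_j^{t-1}$. Since $\beta\ge1-\theta-\theta n$, we have $8\theta n+\beta\ge\mu$. So (1) and (12) show that $V$ is multiplied by at least $\mu$ at each of these times. Moreover, $(n+1)^{-2}M_j\le V\le2M_j$. Thus $M_j(t+L)\ge n^{-3}\mu^LM_j(t)$. Since $M_j(t+L)\le n^{-7}$, fact (iii) follows.

Consider any finite initial stretch of times containing no final time. Let $N_j$ count its quiet times with index $j$. These form at most $P+1$ runs. Summing (i)–(iii) and using $d_j\ge0$ gives
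$$N_j\log\mu\le\kappa_+\Big(P+\sum_{l<j}N_l\Big)+3(P+1)\log n\le\kappa_+\Big(n^{49}+\sum_{l<j}N_l\Big).$$
By induction on $j$,
$$n^{49}+\sum_{j=1}^nN_j\le n^{49}(1+\kappa_+/\log\mu)^n .$$
Hence there is a final time $t$ no larger than the right side of (9).

On the positive orthant, $f$ is a quadratic with stationary point $z^*$. At this final time, therefore,
$$g(w^t,w^{t+1})-\min f=\tfrac12\|D^{-\top}(\gamma^t-\mathbf 1)\|^2+\tfrac12\|w^t-w^{t+1}\|^2\le1 .$$
Here we used $\|\gamma^t-\mathbf 1\|_\infty\le n^{-6}$, the first bound in (11), and $\|w^t\|\le n^3$. Since $g$ decreases and dominates $f$, this proves (9).

**The lower bound.** Assume $\alpha\ge n^{-1}\log^3n$, and fix $\delta\in(0,1/4)$. Apply Proposition 2.7 with
$$I=[n],\qquad r=\lceil\delta n\rceil,\qquad K=\lfloor\exp(\theta r/(C_0\log n))\rfloor .$$
Its hypotheses hold for large $n$, and $K$ exceeds every fixed power of $n$. By (4) and Lemma 2.1, $f(z_k)\ge4\min f$ for $k\le K$. At time $t_0=2K+1$, (4) also gives
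$$M_j(t_0)\le2n^{3/2}e^{-\theta K/4}\qquad(j>r).\tag{13}$$

By (1), we always have $M_j(t+1)\le(\rho+\theta|\gamma_j^t|)M_j(t)$. The factor is at most $n^5$ at all times. By (12), it is at most $1+11\theta n/\delta$ at quiet times when $j>r$. So condition (c) of Lemma 2.3 holds with
$$U_i=\{r+i+1,\dots,n\},\qquad B=5P\log n,\qquad \Lambda=\log(1+11\theta n/\delta).$$

Take $\epsilon=n^{-5}$. If $M_l(t)\le\epsilon$ on $U_i$, then $|\gamma_j^t|\le4n^{-5}$ on $U_{i+1}$. Hence (b) holds with rate $\kappa_-=(1-1/n)\kappa$. Condition (a) follows from (13), because $B$ is only polynomial in $n$.

Lemma 2.3 with $i=n-r-1$ keeps the last entry of $z_k$ below 1 for $K\le k\le\frac12(1+\kappa_-/\Lambda)^{n-r-1}$. By Lemma 2.1,
$$K_1>\tfrac12(1+\kappa_-/\Lambda)^{n-r-1}.$$
Both $\Lambda$ and $\log\mu$ equal $(1+o(1))\log(\theta n)$, and the right side of (10) is much larger than $\log n$. Letting $\delta\to0$ and combining with (9) proves (10). ∎

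## 4. Polynomial Bounds for Small Steps

We now allow arbitrary $A$, $y$ and fixed $T$, with $\tau=0$. Let $z^*$ be any minimizer of $f$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $N\ge2$ bound $n$, $\|A\|$, $\|y\|$ and $\|z^*\|_1$. Suppose*
$$\|u_0\|^2+\|v_0\|^2\le\|z^*\|_1,\qquad |u_{0,j}^2-v_{0,j}^2|\ge1/N\quad(j\in[n]).$$
*For $\varepsilon\in(0,1)$, run either gradient descent on $g$ with step $\alpha\le\varepsilon N^{-C}$, or PHPP with $\alpha\le N^{-C/\varepsilon}$. Then*
$$f(z_k)\le\min f+\varepsilon\|z^*\|_1\qquad\text{for some }k\le\frac{8\log N}{\varepsilon\alpha}.$$

**Remark 4.2.** When $T=\emptyset$, the conclusion implies $f(z_k)\le(1+\varepsilon)\min f$. On problem (2), a standard Gaussian initial point satisfies the hypotheses with $N=12n^3$, with probability tending to one. From the same point, gradient descent then needs polynomially many iterations, whereas PHPP with $\alpha=10$ needs $\exp(\Omega(n/\log n))$.

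*Proof of Theorem 4.1.* Write
$$\pi=\tfrac12(u+v,\ u-v)\in\mathbb R^{2n},\qquad \xi=\pi\circ\pi=(\xi',\xi'').$$
Then $g(u,v)=F(\xi)$, where
$$F(\xi)=\tfrac12\|A(\xi'-\xi'')-y\|^2+\sum_{j\notin T}(\xi_j'+\xi_j'')$$
is convex. A gradient step on $g$ maps $\pi$ to $(\mathbf 1-\alpha\nabla F(\xi))\circ\pi$.

Let $\xi^*$ consist of the positive and negative parts of $z^*$, so that $F(\xi^*)=\min f$. Put $Z=\|z^*\|_1\ge1/N$, and define
$$\mathcal E(\xi)=\sum_i\Big(\xi_i-\xi_i^*+\xi_i^*\log\frac{\xi_i^*}{\xi_i}\Big)\ge0 .$$
The inequality $\log s\ge1-1/s$, with $s=2\xi_i^*/\xi_i$, gives $\|\xi\|_1\le2\mathcal E(\xi)+2Z$. The initial entries of $\xi$ are at least $1/(8N^3)$, so $\mathcal E(\xi_0)\le7Z\log N$.

Set $S=8\varepsilon^{-1}\log N$. Suppose, for a contradiction, that $F(\xi_k)>\min f+\varepsilon Z$ for all $k\le S/\alpha$. We claim that, for all these $k$,
$$\mathcal E(\xi_{k+1})\le\mathcal E(\xi_k)-\alpha\varepsilon Z .\tag{14}$$
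Summing (14) would make $\mathcal E$ negative. Since $f(z_k)\le F(\xi_k)$, this proves the theorem.

We prove (14) by induction. All implied constants below are absolute and independent of $C$. The preceding instances of (14) bound $\|\pi_l\|$ and $\|\nabla F(\xi_l)\|$ by $N^{O(1)}$ for $l\le k$. For PHPP,
$$u_{l+1}-u_l=-\alpha(\mathrm{Id}+\alpha\nabla_{uu}^2g)^{-1}\nabla_ug(u_l,v_l),\qquad \nabla_{uu}^2g\succeq0,$$
and the analogous formula for $v$ holds at $(u_{l+1},v_l)$. Consequently,
$$\pi_{l+1}=(\mathbf 1-\alpha\nabla F(\xi_l))\circ\pi_l+\delta_l,$$
where $\|\delta_l\|\le\alpha^2N^{O(1)}$ for PHPP and $\delta_l=0$ for gradient descent.

For PHPP we must check that this error is small relative to every entry of $\pi_k$. Since $\partial_jF+\partial_{n+j}F\in\{0,2\}$, each iteration multiplies $\pi_j\pi_{n+j}$ by $1$ or $1-2\alpha$, up to an additive error $\alpha^2N^{O(1)}$. Therefore
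$$|\pi_{k,j}\,\pi_{k,n+j}|\ge\frac{e^{-4S}}{4N}-\alpha SN^{O(1)}\ge\frac{N^{-32/\varepsilon}}{8N}$$
when $C$ is large. Every entry of $\pi_k$ thus has magnitude at least $N^{-O(1/\varepsilon)}$.

For both methods we can now write $\pi_{k+1,i}=(1+s_i)\pi_{k,i}$, with
$$s_i=-\alpha\,\partial_iF(\xi_k)+\delta_{k,i}/\pi_{k,i},\qquad |s_i|\le\tfrac12 .$$
Using $\log(1+s_i)\ge s_i-s_i^2$ and the convexity of $F$, we obtain
$$\begin{aligned}\mathcal E(\xi_{k+1})-\mathcal E(\xi_k)&\le2\sum_i(\xi_{k,i}-\xi_i^*)s_i+\sum_i(\xi_{k,i}+2\xi_i^*)s_i^2\\&\le-2\alpha\big(F(\xi_k)-\min f\big)+\alpha^2W .\end{aligned}$$
Here $W=N^{O(1)}$ for gradient descent and $W=N^{O(1/\varepsilon)}$ for PHPP. In both cases $\alpha W\le\varepsilon Z$ for large $C$, and (14) follows. ∎

## 5. Discussions

A benign landscape and exact block minimization do not make PHPP a polynomial-time method. With large steps, the rate at which a small coordinate recovers depends only logarithmically on its correlation with the residual, and the resulting delays multiply along a chain of saddles. Thresholding makes the loss of such coordinates permanent. Small steps remove the obstruction.

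These are worst-case results. They do not conflict with the good performance on random matrices reported in [6], and three questions remain open.

1. The upper bound (9) concerns problem (2) and positive initial points. We do not know whether randomly initialized PHPP with fixed $\alpha$ is at most singly exponential on all problems of polynomial size.
2. Theorem 4.1 gives $N^{O(1/\varepsilon)}$ iterations for PHPP. We have not obtained a bound polynomial in $1/\varepsilon$.
3. It is not known whether a small restricted isometry constant guarantees polynomial time for large steps.
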